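# The price of dead-beat fault diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much signal-to-noise ratio is lost when a fault is diagnosed by a dead-beat residual generator rather than by an asymptotic one. The plant is linear, time-invariant and discrete-time, with $n$ states, $r<n$ arbitrary disturbances, and white process and sensor noise. The generators are linear, time-invariant and exactly decoupled from the disturbances. The dead-beat generator uses $N$ samples taken after the fault and $L\ge\nu=n-r$ samples taken before it. We first prove that, whatever the poles, zeros and noise covariances, the best such generator loses at most a factor $e^{\Phi}$, where
$$\Phi=2\int_0^\nu \operatorname{arccosh}\frac{L+2N-2}{\sqrt{L^2-t^2}}\,dt .$$
We then show that a chain of integrators attains this exponent, up to a relative error that vanishes as $\nu$ and $\Phi$ grow. In the worst case, a loss of at most $1+\varepsilon$ requires $L\sim\nu^2N/\varepsilon$ as $\varepsilon\to0$. Finally, we design generators that meet the bound from exact, sufficiently rich historical data and the noise covariances.

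## I. Introduction

Residual generators for fault detection and identification (FDI) are of two kinds. Asymptotic generators forget the unknown initial state gradually. Dead-beat generators, or parity relations, forget it in finite time [2], [3]. The performance of parity relations is known to improve with their length [4] and to approach the $H_2$ optimum [5]. These results do not say which length suffices for a plant whose poles and zeros are unknown, as is the case in a data-driven design.

Fattore and Valcher [1] showed that a generator based on a dead-beat unknown-input observer (UIO) can be designed from fault-free data. They chose the dead-beat structure because it identifies faults exactly in the absence of noise. They expected asymptotic UIOs to give very similar results, and suggested thresholds and least squares to deal with noise. This raises a basic question: when noise is present, how much can the dead-beat requirement cost, and how much memory removes the cost?

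We answer this question for linear time-invariant generators under white noise, for every diagnosis delay $N$ and every number $L\ge\nu$ of fault-free samples (Theorem 1). The upper bound needs no stability, minimum-phase or observability assumption, and it does not depend on the numbers of sensors and actuators. The lower bound is attained by plants that satisfy the solvability conditions of [1].

The underlying problem is to bound the growth of a sum of $\nu$ exponentials outside an observation window. The closest earlier results concern three special regimes.

- Turán's first main theorem treats the shortest window, $L=\nu$ [7].
- For one-step extrapolation, the order of magnitude $\nu^2/L$ appears in the work of Kós [8] and of Erdélyi and Denisov [9] in continuous time, and of Ostrovskii [10] in discrete time.
- Zhang [11] recently obtained an exponent of order $\nu\sqrt{\tau}$ for extrapolating $\nu$ harmonics by a small relative distance $\tau$.

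Our bound covers all window lengths and extrapolation distances with one formula, whose exponent has the correct leading constant. It cannot be obtained by iterating a one-step bound, even an exact one. For $N=L\gg\nu$, iteration gives an exponent of order $\nu^2$, while the true exponent has order $\nu$. The main step is a weighted energy inequality for the lattice recursion of linear prediction, followed by a concavity argument that reduces every plant to the integrator chain.

Section II defines the price of a dead-beat design, and Section III proves the upper and lower bounds. Section IV gives the data-driven algorithm and an example. Section V discusses limitations. An auxiliary inequality is proved in the Appendix.

**Notation.** A sequence $\{v_j\}_{j\ge0}$ is identified with the series $v(\zeta)=\sum_j v_j\zeta^j$, so that $\zeta$ is the unit delay. We set $\|v\|^2=\sum_j|v_j|^2$, with $|\cdot|$ the Euclidean norm. An integral without limits is taken over the unit circle with respect to normalised arc length. FRR stands for full row rank, and $M^\dagger$ is the Moore–Penrose inverse of $M$.

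## II. Dead-Beat versus Asymptotic Fault Diagnosis: Problem Statement

We add noise to the model of [1]:
$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Ed(k)+Bf(k)+Gw(k),\\
y(k)&=Cx(k)+Hw(k),\qquad k\ge0 .
\end{aligned}\tag{1}
$$
Here $x(k)\in\mathbb R^n$ is the state, $y(k)\in\mathbb R^p$ the output, $u(k)\in\mathbb R^m$ the known input and $f(k)\in\mathbb R^m$ the actuator fault. The initial state and the disturbance $d(k)\in\mathbb R^r$ are unknown and arbitrary. The noise $w$ is white, with zero mean and identity covariance. We assume only that $\operatorname{rank}E=r<n$, and we set $\nu=n-r$.

Given a real $1\times p$ series $h$, let $\xi=\zeta hC(I-\zeta A)^{-1}$. By (1),
$$
\varrho\doteq hy-\xi Bu=\zeta^{-1}\xi x(0)+\xi Ed+\xi Bf+(\xi G+hH)w. \tag{2}
$$
Every causal linear time-invariant filter of $(u,y)$ whose scalar output is unaffected by $u$ has this form.

We call $h$ a *residual generator* if $\xi E=0$ and the coefficients of $h$ and $\xi$ are absolutely summable. The effect of $x(0)$ then fades, and the steady-state variance of the residual is
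$$V(h)=\|\xi G+hH\|^2 .$$
The generator is *dead-beat with memory $M$* if $h$ and $\xi$ are polynomials of degree at most $M$. In that case the effect of $x(0)$ is zero for $k\ge M$. Each component of the residual of [1] comes from a dead-beat generator with memory $n$. Each component of the residual of an asymptotic UIO comes from a generator in the general sense.

Suppose that $f(k)=0$ for $k<k_f$, and that a decision is due at time $k_f+N$. The fault contributes to $\varrho(k_f+N)$ the amount
$$\Delta(h,f)=\sum_{j=1}^N\xi_jBf(k_f+N-j),$$
which depends on $h$ only through $h_0,\dots,h_{N-1}$. A generator with memory $L+N-1$ uses at that time $N$ output samples that the fault can affect and $L$ samples that it cannot.

Let $S_L(f)$ be the supremum of the signal-to-noise ratio $\Delta(h,f)^2/V(h)$ over these generators. Let $S_\infty(f)$ be its supremum over all residual generators. We adopt the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

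Our goal is to evaluate the *price* $\kappa(\nu,L,N)$, defined as the least constant such that
$$S_\infty(f)\le\kappa(\nu,L,N)\,S_L(f)$$
for every plant (1) with $n-r=\nu$ and every fault.

## III. Model Based Approach

For integers $L\ge\nu\ge1$ and $N\ge1$, set $\Lambda=L+2N-2$ and
$$
c(\nu,L)=\prod_{j=1}^{\nu}\frac{L+j}{L-j+1}=\prod_{l>L}\frac{l^2}{l^2-\nu^2},\qquad
\Phi=2\int_0^\nu\operatorname{arccosh}\frac{\Lambda}{\sqrt{L^2-t^2}}\,dt .
$$
We write $c=c(\nu,L)$ and $\bar\kappa=\min\{c^N,e^\Phi\}$.

**Theorem 1.** For all $L\ge\nu\ge1$ and $N\ge1$, the price $\kappa=\kappa(\nu,L,N)$ satisfies
$$
\Big(1-\frac1\nu\Big)\Phi-6\log(1+\Phi)-8\ \le\ \log\kappa\ \le\ \Phi \tag{3}
$$
and
$$
1+N(c-1)\ \le\ \kappa\ \le\ c^N. \tag{4}
$$

Inequality (3) describes large prices. It shows that $\log\kappa/\Phi\to1$ as $\min\{\nu,\Phi\}\to\infty$, uniformly in the other parameters.

Inequality (4) describes prices close to one. Since $c=\prod_{j\le\nu}\big(1+\frac{2j-1}{L-j+1}\big)$, we have $c-1\ge\nu^2/L$ and $\log c\le\nu^2/(L-\nu+1)$. Therefore
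$$
L\ge\nu-1+\frac{\nu^2N}{\log(1+\varepsilon)}\ \Longrightarrow\ \kappa\le1+\varepsilon\ \Longrightarrow\ L\ge\frac{\nu^2N}{\varepsilon}. \tag{5}
$$

The upper bounds in Theorem 1 follow from Proposition 5 below, and the lower bounds from Proposition 6.

### A. A scalar interpolation problem

In this subsection polynomials have complex coefficients. Fix $\lambda_1,\dots,\lambda_\nu$ in the closed unit disc, and set
$$\delta(\zeta)=\prod_{j=1}^\nu(1-\bar\lambda_j\zeta),\qquad \langle P,Q\rangle=\int P\,\overline Q\,|\delta|^2 .$$
Let $P_k$ be the monic orthogonal polynomial of degree $k$ for this inner product. Let $P_k^*(\zeta)=\zeta^k\overline{P_k(1/\bar\zeta)}$ and $\sigma_k=\langle P_k,P_k\rangle$.

We use the following standard facts [12, Ch. 1]. The polynomial $P_k^*$ is orthogonal to $\zeta,\dots,\zeta^k$ and has no zeros in the closed unit disc. It minimises $\|\delta Q\|^2$ subject to $Q(0)=1$ and $\deg Q\le k$, and the minimum is $\sigma_k$. Moreover, there are numbers $|\alpha_k|<1$ such that
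$$
P_{k+1}=\zeta P_k-\bar\alpha_kP_k^*,\qquad P_{k+1}^*=P_k^*-\alpha_k\zeta P_k,\qquad \sigma_{k+1}=(1-|\alpha_k|^2)\sigma_k. \tag{6}
$$

We need a one-step bound with the exact constant for every $k$. Its proof is in the Appendix.

**Lemma 2.** For every $k\ge0$, we have $1\le\sigma_k\le c(\nu,k+\nu)$.

The next result is the core of the paper.

**Proposition 3.** For every polynomial $v$ of degree less than $N$ there is a polynomial $Q$ such that
$$\deg Q\le L+N-1-\nu,\qquad \delta Q\equiv v \pmod{\zeta^N},\qquad \|\delta Q\|^2\le\bar\kappa\,\|v\|^2 .$$

*Proof.* Let $\mathcal S[i,j]=\operatorname{span}\{\zeta^i,\dots,\zeta^j\}$ and $J=L+N-1-\nu$. For $j\ge J$, let $Q_j$ minimise $\|\delta Q\|$ among the $Q\in\mathcal S[0,j]$ with $\delta Q\equiv v\pmod{\zeta^N}$. The constraint fixes exactly the first $N$ coefficients of $Q$. We must bound $\|\delta Q_J\|$.

*Step 1: coordinates, and the bound $c^N$.* For $i\le j$, the unit vectors
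$$\mathsf a_{i,j}=\zeta^iP^*_{j-i}/\sqrt{\sigma_{j-i}},\qquad \mathsf b_{i,j}=\zeta^iP_{j-i}/\sqrt{\sigma_{j-i}}$$
span $\mathcal S[i,j]\ominus\mathcal S[i+1,j]$ and $\mathcal S[i,j]\ominus\mathcal S[i,j-1]$, respectively. By minimality, $Q_j\perp\mathcal S[N,j]$. Hence $Q_j$ is a combination of the orthonormal vectors $\mathsf a_{0,j},\dots,\mathsf a_{N-1,j}$.

Consider the map from the coordinates of $Q\in\operatorname{span}\{\mathsf a_{i,J}:i<N\}$ to the first $N$ coefficients of $\delta Q$. It is a contraction, so its least singular value is at least the modulus of its determinant. It is triangular, with diagonal entries $\sigma_{J-i}^{-1/2}\ge\sigma_{L-\nu}^{-1/2}\ge c^{-1/2}$. This proves $\|\delta Q_J\|^2\le c^N\|v\|^2$.

For $N=1$ the proof is complete, because
$$\log c\le-\int_L^\infty\log\Big(1-\frac{\nu^2}{l^2}\Big)\,dl=2\int_0^\nu\operatorname{artanh}\frac tL\,dt=\Phi.$$
From now on let $N\ge2$. Applying the bound just proved with $L\to\infty$ gives
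$$\lim_{j\to\infty}\|\delta Q_j\|=\|v\|. \tag{7}$$

*Step 2: a weighted energy inequality.* Put
$$\mathsf x_{i,j}=|\langle Q_j,\mathsf a_{i,j}\rangle|\quad(i<N,\ j\ge J),\qquad \mathsf y_{i,j}=|\langle Q_{j-1},\mathsf b_{i,j}\rangle|\quad(i\le N,\ j>J).$$
Then $\|\delta Q_j\|^2=\sum_{i<N}\mathsf x_{i,j}^2$ and $\mathsf y_{0,j}=0$. For $j>J$ we have $Q_{j-1}-Q_j\in\mathcal S[N,j]$, and so also $\mathsf x_{i,j}=|\langle Q_{j-1},\mathsf a_{i,j}\rangle|$.

Let $t_k=-\frac12\log(1-|\alpha_k|^2)$. Fix $j>J$ and $i<N$, and set $k=j-i-1$. Inverting (6) yields
$$\mathsf a_{i,j-1}=e^{t_k}(\mathsf a_{i,j}+\alpha_k\mathsf b_{i,j}),\qquad \mathsf b_{i+1,j}=e^{t_k}(\bar\alpha_k\mathsf a_{i,j}+\mathsf b_{i,j}).$$
Taking inner products with $Q_{j-1}$, we obtain the entrywise inequality
$$
\begin{bmatrix}\mathsf x_{i,j-1}\\ \mathsf y_{i+1,j}\end{bmatrix}\le \mathsf R_k\begin{bmatrix}\mathsf x_{i,j}\\ \mathsf y_{i,j}\end{bmatrix},\qquad \mathsf R_k=e^{t_k}\begin{bmatrix}1&|\alpha_k|\\|\alpha_k|&1\end{bmatrix}.
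$$

Fix $\mu>0$ and let $D=\operatorname{diag}(1,e^{-\mu})$. The symmetric matrix $D\mathsf R_kD$ has determinant $e^{-2\mu}$ and trace $e^{t_k}(1+e^{-2\mu})$. Its norm is therefore $e^{\gamma(t_k)}$, where
$$\gamma(t)=\operatorname{arccosh}(e^t\cosh\mu)-\mu .$$
It follows that
$$\mathsf x_{i,j-1}^2+e^{-2\mu}\mathsf y_{i+1,j}^2\le e^{2\gamma(t_k)}\big(\mathsf x_{i,j}^2+e^{2\mu}\mathsf y_{i,j}^2\big). \tag{8}$$

We have $\gamma(0)=0$ and $\gamma'=\coth(\gamma+\mu)$. Thus $\gamma$ is increasing and concave on $[0,\infty)$, with $\gamma'\le\coth\mu$. Since $\sigma_k\to1$, (6) gives $\sum_{l\ge k}t_l=\frac12\log\sigma_k<\infty$. We may therefore define
$$\omega_{i,j}=\exp\Big(-4\mu i-2\sum_{l\ge j-i}\gamma(t_l)\Big)\in(0,1].$$
These weights satisfy $\omega_{i,j}=e^{2\gamma(t_k)}\omega_{i,j-1}$ and $\omega_{i+1,j}=e^{-4\mu}\omega_{i,j-1}$. Multiplying (8) by $\omega_{i,j-1}$ gives
$$\omega_{i,j-1}\mathsf x_{i,j-1}^2+e^{2\mu}\omega_{i+1,j}\mathsf y_{i+1,j}^2\le\omega_{i,j}\mathsf x_{i,j}^2+e^{2\mu}\omega_{i,j}\mathsf y_{i,j}^2 .$$
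When we sum over $i<N$, the $\mathsf y$ terms telescope. As $\mathsf y_{0,j}=0$, the quantity $\sum_{i<N}\omega_{i,j}\mathsf x_{i,j}^2$ is nondecreasing in $j$. By (7), it is at most $\|v\|^2$. The smallest weight at $j=J$ is $\omega_{N-1,J}$, and hence
$$\|\delta Q_J\|^2\le\exp\Big(4\mu(N-1)+2\sum_{k\ge L-\nu}\gamma(t_k)\Big)\|v\|^2. \tag{9}$$

*Step 3: removing the dependence on $\delta$.* Let
$$t_k^*=-\tfrac12\log\Big(1-\frac{\nu^2}{(k+\nu+1)^2}\Big).$$
Lemma 2 says that all the tails $\mathsf d_k=\sum_{l\ge k}(t_l-t_l^*)$ are nonpositive. Since $t_k^*$ decreases, the numbers $g_k=\gamma'(t_k^*)$ are positive, bounded and nondecreasing. With $k_0=L-\nu$, concavity and summation by parts give
$$\sum_{k\ge k_0}\big(\gamma(t_k)-\gamma(t_k^*)\big)\le\sum_{k\ge k_0}g_k(t_k-t_k^*)=g_{k_0}\mathsf d_{k_0}+\sum_{k>k_0}(g_k-g_{k-1})\mathsf d_k\le0 .$$
The terms $\gamma(t_k^*)$ decrease, so the sum in (9) is at most $\mathcal I(\nu,\mu)$, where
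$$\mathcal I(t,\mu)=\int_L^\infty\Big(\operatorname{arccosh}\frac{l\cosh\mu}{\sqrt{l^2-t^2}}-\mu\Big)\,dl .$$

*Step 4: the choice of $\mu$.* Let $0<t<L$ and $\psi(l)=\sqrt{l^2\sinh^2\mu+t^2}$. Differentiation under the integral gives
$$\partial_\mu\mathcal I=\int_L^\infty\Big(\frac{l\sinh\mu}{\psi(l)}-1\Big)dl=L-\frac{\psi(L)}{\sinh\mu},$$
$$\partial_t\mathcal I=\int_L^\infty\frac{t\,l\cosh\mu}{(l^2-t^2)\psi(l)}\,dl=\operatorname{artanh}\frac{t\cosh\mu}{\psi(L)} .$$
Define $\mu(t)$ by $\sinh\mu(t)=t/\sqrt{\Lambda^2-L^2}$, and let
$$\Gamma(t)=(\Lambda-L)\mu(t)+\mathcal I(t,\mu(t)).$$
For this choice $\psi(L)=\Lambda\sinh\mu$, so the terms containing $\mu'(t)$ cancel, and
$$\Gamma'(t)=\operatorname{artanh}\frac{\sqrt{\Lambda^2-L^2+t^2}}{\Lambda}=\operatorname{arccosh}\frac{\Lambda}{\sqrt{L^2-t^2}} .$$
The bound $\gamma'\le\coth\mu$ gives $\mathcal I(t,\mu(t))=O(t^2\coth\mu(t))=O(t)$ as $t\to0$. Thus $\Gamma(0^+)=0$ and $2\Gamma(\nu)=\Phi$, by continuity if $\nu=L$. Since $\Lambda-L=2(N-1)$, inequality (9) with $\mu=\mu(\nu)$ gives $\|\delta Q_J\|^2\le e^\Phi\|v\|^2$. ∎

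**Remark 4.** Proposition 3 implies a Turán-type inequality for windows of any length. If $g(k)=\sum_{j=1}^\nu b_j\bar\lambda_j^{\,k}$ with $|\lambda_j|\le1$, then
$$\sum_{k=0}^{L+N-1}|g(k)|^2\le\bar\kappa\sum_{k=0}^{L-1}|g(k)|^2 .$$
Indeed, take $v_j=\overline{g(L+N-1-j)}$ for $j<N$. The filter $h=\delta Q$ annihilates $g$, so $\|v\|^2=-\sum_{j\ge N}h_jg(L+N-1-j)$. The claim follows from the Cauchy–Schwarz inequality and $\sum_{j\ge N}|h_j|^2\le(\bar\kappa-1)\|v\|^2$.

Letting $L\to\infty$ with $N/L\to\tau$, we deduce that every $g(t)=\sum_{j=1}^\nu b_je^{s_jt}$ with $\operatorname{Re}s_j\le0$ satisfies
$$\|g\|_{L^2[0,1+\tau]}\le\big(\sqrt\tau+\sqrt{1+\tau}\big)^{2\nu}\|g\|_{L^2[0,1]}.$$
The base is the growth rate of the Chebyshev polynomials of $[0,1]$ at the point $1+\tau$.

### B. The upper bound for arbitrary plants

We parametrise the generators by a minimal polynomial basis, as in [6]. Three classical facts are needed.

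- A minimal basis of the left kernel of a polynomial matrix has a polynomial right inverse [13].
- If the matrix is a pencil, the row degrees $\nu_i$ of the basis are its left Kronecker indices. Each of them corresponds to a block of the Kronecker form that has rank $\nu_i$ at every point [14, Ch. XII].
- A matrix trigonometric polynomial that is positive definite on the unit circle equals $FF^*$ there, for some square polynomial matrix $F$ that is invertible on the closed unit disc [15].

**Proposition 5.** Let $h$ be a residual generator for (1), and let $L\ge\nu$. There is a dead-beat generator $\tilde h$ with memory $L+N-1$ such that
$$\tilde h\equiv h\pmod{\zeta^N},\qquad V(\tilde h)\le\bar\kappa\,V(h).$$
In particular, $\Delta(\tilde h,f)=\Delta(h,f)$ for every fault, and $\kappa\le\bar\kappa$.

*Proof.* Choose $T\in\mathbb R^{\nu\times n}$ with $\ker T=\operatorname{Im}E$. The condition $\xi E=0$ means that $\xi=\eta T$ for some $1\times\nu$ series $\eta$. Generators thus correspond to the summable solutions of
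$$\begin{bmatrix}\eta&h\end{bmatrix}\Pi(\zeta)=0,\qquad \Pi(\zeta)=\begin{bmatrix}T-\zeta TA\\-\zeta C\end{bmatrix}. \tag{10}$$
Those with memory $M$ correspond to the solutions of degree at most $M$.

If the left kernel of $\Pi$ is zero, there is nothing to prove. Otherwise let $\mathcal B$ be a minimal basis of it, with row degrees $\nu_i$. Then
$$\sum_i\nu_i\le\operatorname{rank}\Pi(0)=\nu.$$
We can write $[\eta\ \ h]=q\mathcal B$, and $q$ is summable because $\mathcal B$ has a polynomial right inverse. Moreover
$$V(h)=\|qW\|^2,\qquad W=\mathcal B\begin{bmatrix}TG\\H\end{bmatrix},$$
and row $i$ of $W$ has degree at most $\nu_i$.

For $\epsilon>0$, factor $WW^*+\epsilon I=FF^*$ as above. Writing $F^\sim(\zeta)=F(1/\bar\zeta)^*$, we have $F=(WW^\sim+\epsilon I)(F^\sim)^{-1}$. Both $W^\sim$ and $(F^\sim)^{-1}$ are bounded as $\zeta\to\infty$. Hence row $i$ of $F$ has degree at most $\nu_i$.

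Consequently $\delta=\det F/\det F(0)$ has degree at most $\nu$ and no zeros in the closed disc. It has the form considered in Section III-A, possibly with some $\lambda_j=0$. Furthermore, column $i$ of the polynomial matrix $\delta F^{-1}$ has degree at most $\nu-\nu_i$.

Let $v$ consist of the first $N$ terms of $qF$. Applying Proposition 3 to each entry of $v$ produces a row $Q$. Set $\tilde q=Q\,\delta F^{-1}$. Then $\tilde q\equiv q\pmod{\zeta^N}$, and entry $i$ of $\tilde q$ has degree at most $L+N-1-\nu_i$. So $\tilde q\mathcal B$ solves (10) and has degree at most $L+N-1$. Finally,
$$\|\tilde qW\|^2\le\|\tilde qF\|^2=\|\delta Q\|^2\le\bar\kappa\|qF\|^2=\bar\kappa\big(V(h)+\epsilon\|q\|^2\big).$$
Taking real parts of the coefficients of $\tilde q$ preserves the congruence and the degree bounds, and does not increase $\|\tilde qW\|$.

The generators with memory $L+N-1$ that are congruent to $h$ form a finite-dimensional affine space, on which the nonnegative quadratic function $V$ attains its minimum. Letting $\epsilon\to0$ shows that this minimum is at most $\bar\kappa V(h)$. ∎

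### C. A plant that attains the bound

Let $A_0$ be the $\nu\times\nu$ upper Jordan block with eigenvalue $1$. Let $C_0=[1\ 0\ \cdots\ 0]$ and $B_0=[1\ \cdots\ 1]^\top$. For any $r\ge0$, take
$$
A=\begin{bmatrix}A_0&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad E=\begin{bmatrix}0\\I_r\end{bmatrix},\quad C=\begin{bmatrix}C_0&0\\0&I_r\end{bmatrix},\quad G=0,\quad H=I. \tag{11}
$$
Here $[CB\ \ CE]=I$ and $(A_0,C_0)$ is observable, so the solvability conditions of [1] hold.

**Proposition 6.** For the plant (11), the supremum of $S_\infty(f)/S_L(f)$ over all faults satisfies the lower bounds in (3) and (4).

*Proof.* Denote this supremum by $\kappa_0$.

*Step 1: reduction to polynomials.* The condition $\xi E=0$ forces the last $r$ entries of $h$ to vanish. We therefore regard $h$ as a scalar series, with $V(h)=\|h\|^2$. The entries of $C_0(I-\zeta A_0)^{-1}$ are $\zeta^{j-1}/(1-\zeta)^j$, $j=1,\dots,\nu$. So every dead-beat generator is divisible by $(1-\zeta)^\nu$.

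Shift time so that the $L$ fault-free instants are $-\frac{L-1}2,\dots,\frac{L-1}2$. The following instants are then $\tau_s=\frac{L+1}2+s$, for $0\le s<N$. Let $\pi$ be a real polynomial of degree less than $\nu$. Let $\mathcal P>0$ and $\mathcal F>0$ be the sums of $\pi^2$ over the first and the second group of instants. Since $C_0B_0=1$, there is a fault whose contribution to the first output equals $\pi(\tau_s)$ at each $\tau_s$.

Let $v_j=\pi(\tau_{N-1-j})$ for $j<N$. For $0<\lambda<1$, the series
$$h=v\,\Big(\frac{1-\zeta}{1-\lambda\zeta}\Big)^{\nu}$$
is a generator. It tends to $v$ in norm as $\lambda\to1$, by bounded convergence on the circle. Hence $S_\infty(f)\ge\mathcal F$.

A generator with memory $L+N-1$ annihilates the samples of $\pi$ on the whole window. We may thus subtract $\frac{\mathcal F}{\mathcal F+\mathcal P}\pi$ from the contribution of the fault without changing $\Delta$. What remains has squared norm $\mathcal F\mathcal P/(\mathcal F+\mathcal P)$, and this number bounds $S_L(f)$. Therefore $\kappa_0\ge1+\mathcal F/\mathcal P$.

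Let $\pi_j$ be the orthonormal polynomials of the $L$ fault-free instants, with positive leading coefficients. They are positive and nondecreasing on $[\tau_0,\infty)$. Set $K_s=\sum_{j<\nu}\pi_j(\tau_s)^2$ and choose $\pi=\sum_{j<\nu}\pi_j(\tau_s)\pi_j$. Then $\mathcal P=K_s$ and $\pi\ge K_s$ on $[\tau_s,\infty)$, so
$$\kappa_0\ge1+(N-s)K_s,\qquad 0\le s<N. \tag{12}$$

*Step 2: a recurrence for $K_s$.* The $\pi_j$ are the discrete Chebyshev polynomials [16]. They satisfy $\pi_0=L^{-1/2}$ and
$$\tau\pi_j(\tau)=\beta_{j+1}\pi_{j+1}(\tau)+\beta_j\pi_{j-1}(\tau),\qquad \beta_j^2=\frac{j^2(L^2-j^2)}{4(4j^2-1)} .$$
Define positive numbers $z_1,\dots,z_{\nu-1}$ by
$$\pi_j(\tau_s)^2=\frac{2j+1}{L}\prod_{i=1}^j\frac{z_i^2}{L^2-i^2}. \tag{13}$$
With $\Lambda_s=L+2s$, the recurrence becomes
$$z_1=\Lambda_s+1,\qquad (j+1)z_{j+1}=(2j+1)(\Lambda_s+1)-\frac{j(L^2-j^2)}{z_j}. \tag{14}$$
For $s=0$ the solution is $z_j=L+j$. Then $\pi_j(\tau_0)^2=c(j+1,L)-c(j,L)$, with $c(0,L)=1$, and so $K_0=c-1$. Together with (12), this proves the lower bound in (4).

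For general $s$, let $R_j=\sqrt{\Lambda_s^2-L^2+j^2}$ and $Z_j=\Lambda_s+R_j$. We claim that
$$z_j\ge\Lambda_s,\qquad z_j\ge\frac j{j+1}Z_j . \tag{15}$$
The first inequality follows from (14) by induction. The second holds for $j=1$, because $R_1\le\Lambda_s$. Assume it for $j$. Since $L^2-j^2=Z_j(\Lambda_s-R_j)$ and $R_{j+1}\le R_j+1$, we get
$$(j+1)z_{j+1}\ge(2j+1)(\Lambda_s+1)-(j+1)(\Lambda_s-R_j)\ge jZ_{j+1}+R_{j+1}.$$
If $R_{j+1}\ge Z_{j+1}/(j+2)$, this gives the claim for $j+1$. Otherwise the claim follows from $z_{j+1}\ge\Lambda_s=Z_{j+1}-R_{j+1}$.

*Step 3: the lower bound in (3).* Since $\kappa_0\ge1$, we may assume $\Phi\ge8$. Let
$$\varphi_s(t)=2\operatorname{arccosh}\frac{\Lambda_s}{\sqrt{L^2-t^2}},\qquad \varphi=\varphi_{N-1}.$$
Then $\Phi=\int_0^\nu\varphi$ and $e^{\varphi_s(j)}=Z_j^2/(L^2-j^2)$. Choose
$$\epsilon=1/\Phi,\qquad s=\lceil(1-\epsilon)(N-1)\rceil,\qquad j_0=\lfloor\epsilon\nu\rfloor,\qquad j_1=\lfloor(1-\epsilon)\nu\rfloor .$$

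By (15), every factor of the product in (13) is at least one. In $K_s$ we keep only the terms with $j\ge j_1$, and in these only the factors with $j_0<i\le j_1$. As $\varphi_s$ increases in $t$, we obtain
$$K_s\ge\frac{\nu^2-j_1^2}{L}\Big(\frac{j_0+1}{j_1+1}\Big)^2\exp\int_{j_0}^{j_1}\varphi_s\ \ge\ \frac{\epsilon^3\nu^2}{L}\exp\int_{j_0}^{j_1}\varphi_s .$$
As a function of $s$, $\varphi_s$ is nonnegative, increasing and concave. Hence $\varphi_s\ge(1-\epsilon)\varphi$. Also $N-s\ge\epsilon N/2$. With $U=\nu^2N/L$, inequality (12) gives
$$\log\kappa_0\ge\log\frac{U}{2\Phi^4}-1+\int_{j_0}^{j_1}\varphi . \tag{16}$$

The identity $\cosh\frac{\varphi(t)}2=\cosh\frac{\varphi(0)}2\,\cosh\big(\operatorname{artanh}\frac tL\big)$ and the convexity of $\operatorname{artanh}$ imply
$$\max\Big\{\varphi(0),\frac{2t}L\Big\}\le\varphi(t)\le\varphi(0)+\frac{2\nu}{L}\operatorname{artanh}\frac t\nu,\qquad 0\le t<\nu .$$
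The left inequality gives $\nu\varphi(0)\le\Phi$ and $\nu^2/L\le\Phi$. Since $\varphi(0)\le4\sqrt{N/L}$, the right one gives $\Phi\le4\sqrt U+2U$. Hence $U\ge1$.

It remains to estimate the two omitted parts of the integral. Monotonicity gives $\int_0^{j_0}\varphi\le\epsilon\Phi=1$. Next, let $\theta=1-j_1/\nu$. Then $\epsilon\le\theta\le\epsilon+1/\nu$, and so $\theta\nu^2/L\le2$. Using $2\operatorname{artanh}a\le\log\frac2{1-a}$, we find
$$\int_{j_1}^\nu\varphi\le\theta\Phi+\frac{\theta\nu^2}{L}\Big(1+\log\frac2\theta\Big)\le3+\frac\Phi\nu+2\log(2\Phi).$$
Substitution in (16) gives $\log\kappa_0\ge(1-1/\nu)\Phi-6\log\Phi-5-3\log2$, which implies the lower bound in (3). ∎

Propositions 5 and 6 together prove Theorem 1.

## IV. Data-Driven Approach

As in [1], suppose that inputs, states and outputs have been recorded offline, with disturbances but without faults or noise. Arrange the samples as the columns of $U_p$, $X_p$ and $Y_p$, and let $X_f$ contain the successors of the states in $X_p$. If $D_p$ collects the unmeasured disturbances, then
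$$X_f=AX_p+BU_p+ED_p,\qquad Y_p=CX_p .$$

**Assumption 1.** The matrix $[U_p^\top\ D_p^\top\ X_p^\top]^\top$ is FRR. The matrices $G$ and $H$, which describe the online noise, are known.

The rank condition is the one used in [1]. Let the rows of $[T\ \ T_A\ \ T_B]$ form a basis of the left kernel of $[X_f^\top\ \ {-X_p^\top}\ \ {-U_p^\top}]^\top$.

**Algorithm 1** (dead-beat fault estimator with prescribed loss).

*Input:* the data, $G$, $H$, the delay $N$, and $\varepsilon>0$.

1. Compute $T$, $T_A$, $T_B$ and $C=Y_pX_p^\dagger$. Let $\nu$ be the number of rows of $T$.
2. Choose $L\ge\nu$ with $\bar\kappa\le1+\varepsilon$, for instance by the first condition in (5). Set $M=L+N-1$.
3. Over matrices $h_j,\eta_j$ with $mN$ rows and $\eta_0=\eta_{M+1}=0$, minimise the sum of squared Frobenius norms $\sum_{j=0}^M\|\eta_jTG+h_jH\|_F^2$ subject to
$$\eta_{j+1}T=\eta_jT_A+h_jC\quad(0\le j\le M),\qquad [\eta_NT_B\ \cdots\ \eta_1T_B]=I_{mN}. \tag{17}$$
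4. For $k_f\ge L-1$, estimate the stacked vector $f_N$ of $f(k_f),\dots,f(k_f+N-1)$ by
$$\hat f_N=\sum_{j=0}^M\big(h_jy(k_f+N-j)-\eta_jT_Bu(k_f+N-j)\big).$$

**Proposition 7.** Let Assumption 1 hold. Suppose that some column of residual generators, of any memory, has fault response $f_N$ at time $k_f+N$ for every fault that vanishes before $k_f$. Let $\Sigma$ be its steady-state noise covariance. Then (17) is feasible. For all such faults, the estimate $\hat f_N$ is unbiased, is unaffected by $x(0)$, $u$ and $d$, and satisfies
$$\operatorname{Cov}(\hat f_N)\preceq\bar\kappa\,\Sigma\preceq(1+\varepsilon)\Sigma.$$

*Proof.* By Assumption 1, row vectors $a,b,e$ satisfy $aX_f=bX_p+eU_p$ if and only if $aE=0$, $b=aA$ and $e=aB$. Hence $T$ is FRR, $\ker T=\operatorname{Im}E$, $T_A=TA$ and $T_B=TB$. Since $X_p$ is FRR, Step 1 also recovers $C$.

The first constraint in (17) is therefore equation (10), and the second says that the fault response is $f_N$. Feasibility follows by applying Proposition 5 to each given generator. Unbiasedness and decoupling follow from (2).

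The problem in Step 3 separates into rows, and its optimality conditions are linear. So for any row vector $a$, multiplying its solution by $a$ gives a generator of least variance among those with memory $M$ and fault response $af_N$. The same combination of the given generators has this response and variance $a\Sigma a^\top$. Proposition 5 yields $a\operatorname{Cov}(\hat f_N)a^\top\le\bar\kappa\,a\Sigma a^\top$. ∎

**Example 8.** Consider the plant (11) with $n=5$ and $r=0$. For $N=1$ the two sides of (4) coincide, and the loss on this plant is exactly $c(5,L)$:

| $L$ | 5 | 10 | 25 | 250 |
|---|---|---|---|---|
| loss | 252 | 11.9 | 2.68 | 1.105 |

A full-order dead-beat UIO corresponds to $L=5$. Its one-step fault estimate has variance $252$. An asymptotic observer of the same order, with all poles at $\lambda$, has $h=((1-\zeta)/(1-\lambda\zeta))^5$, and its variance tends to $1$ as $\lambda\to1$.

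## V. Concluding remarks

Under noise, dead-beat and asymptotic generators of the same order can differ by a factor that is exponential in $n$. This gap can always be closed by adding memory, and the amount that suffices depends only on $n-r$, the delay and the tolerated loss. It can therefore be read from the data, even when these do not identify the plant. Since $\sqrt{V(h)}$ is also the largest residual that a noise of unit energy can produce, Proposition 5 applies to deterministic thresholds of that kind as well.

For $N>1$ we have determined the price asymptotically, when it is close to one and when both $\nu$ and $\Phi$ are large, but not exactly. Whether the integrator chain is exactly the worst plant for every $N$ remains open. Theorem 1 concerns linear time-invariant generators, and Section IV requires exact historical data.

## Appendix

*Proof of Lemma 2.* Since $\delta P_k^*$ has constant term one, $\sigma_k\ge1$. As a ratio of positive Toeplitz determinants, $\sigma_k$ is a smooth function of $(\lambda_1,\dots,\lambda_\nu)$. Let $\hat\sigma_k$ be its maximum over the closed polydisc.

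For $l\ge1$, the polynomial
$$\prod_{j=1}^\nu\Big(1-\frac1l\sum_{i=1}^l(\bar\lambda_j\zeta)^i\Big)$$
equals $\delta Q$ with $Q(0)=1$ and $\deg Q\le\nu(l-1)$. Each factor is bounded by $2$ on the circle and lies within $l^{-1/2}$ of $1$ in norm. Hence $\hat\sigma_k\to1$.

It suffices to prove that, at a point where $\sigma_k$ is maximal,
$$|\alpha_k|\le\frac{\nu}{k+\nu+1}. \tag{18}$$
Indeed, (6) then gives $\hat\sigma_k\le\hat\sigma_{k+1}\,l^2/(l^2-\nu^2)$ with $l=k+\nu+1$, and iteration proves the lemma.

Fix such a point, and write $P=P_k$, $\sigma=\sigma_k$ and $\alpha=\alpha_k$. On the circle, $|\delta|^2$ equals the Laurent polynomial $\mathsf w=\prod_j(\zeta-\lambda_j)(\zeta^{-1}-\bar\lambda_j)$. We integrate by parts, as is customary for semi-classical weights [17].

Let $g=\zeta^{1-k}P^2$, which equals $\zeta P\,\overline{P^*}$ on the circle. Orthogonality and (6) give
$$\int g\mathsf w=\langle\zeta P,P^*\rangle=\langle\zeta P,1\rangle=\bar\alpha\sigma .$$
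We have $\zeta g'=(1-k)g+2\zeta^{2-k}P'P$. Moreover, $\zeta^{2-k}P'-k\zeta$ is a combination of the powers $\zeta^{-i}$ with $0\le i\le k-2$. Therefore $\int\zeta g'\mathsf w=(k+1)\bar\alpha\sigma$. On the other hand,
$$\frac{\zeta\mathsf w'}{\mathsf w}=\sum_j\Big(1+\frac{\lambda_j}{\zeta-\lambda_j}-\frac1{1-\bar\lambda_j\zeta}\Big).$$
The identity $\int\zeta(g\mathsf w)'=0$ thus becomes
$$(k+\nu+1)\bar\alpha\sigma=\sum_{j=1}^\nu(\mathsf u_j-\mathsf v_j),\qquad \mathsf u_j=\int\frac{g\mathsf w}{1-\bar\lambda_j\zeta},\quad \mathsf v_j=\lambda_j\int\frac{g\mathsf w}{\zeta-\lambda_j}. \tag{19}$$

We show that $|\mathsf u_j|+|\mathsf v_j|\le\sigma$ for each $j$. Drop the index $j$, and define $\ell(\phi)=\int\phi\,\mathsf w/(\zeta-\lambda)$. If $R$ is a polynomial of degree at most $k$, then $(R-R(\lambda))/(\zeta-\lambda)$ has degree less than $k$. Orthogonality gives
$$\ell(R\overline P)=R(\lambda)\,\ell(\overline P),\qquad \ell(\zeta R\,\overline{P^*})=R(\lambda)\,\ell(\zeta\overline{P^*}). \tag{20}$$
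Set $\chi=\ell(|P|^2)$ and $b=P(\lambda)/P^*(\lambda)$. Since $P/P^*$ is a finite Blaschke product, $|b|\le1$, with equality if $|\lambda|=1$. By definition,
$$\bar{\mathsf u}=\ell(P^*\overline P),\qquad \mathsf v=\lambda\,\ell(\zeta P\overline{P^*}),\qquad \ell(\zeta|P^*|^2)=\sigma+\lambda\chi .$$
So (20) implies
$$\chi=b\,\bar{\mathsf u},\qquad \mathsf v=\lambda b\,(\sigma+\lambda\chi). \tag{21}$$

As $P$ minimises $\int|P|^2\mathsf w$ among monic polynomials of degree $k$, a variation $d\lambda$ changes $\sigma$ by $\int|P|^2\,d\mathsf w=-2\operatorname{Re}(\chi\,d\lambda)$. There are three cases.

1. *$|\lambda|=1$.* The tangential derivative vanishes, so $\lambda\chi$ is real. Since $\operatorname{Re}\frac{\lambda}{\zeta-\lambda}=-\frac12$ on the circle, $\lambda\chi=-\sigma/2$. By (21), $|\mathsf u|=|\mathsf v|=\sigma/2$.

2. *$|\lambda|<1$ and $b\ne0$.* The derivative vanishes, so $\chi=0$. By (21), $\mathsf u=0$ and $|\mathsf v|\le\sigma$.

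3. *$|\lambda|<1$ and $b=0$.* Again $\chi=0$, and now $\mathsf v=0$. Since $P(\lambda)=0$, the function $R=(1-|\lambda|^2)P^*/(1-\bar\lambda\zeta)$ is a polynomial of degree at most $k$, with $R(\lambda)=P^*(\lambda)$. By (20), $\bar{\mathsf u}=\ell(R\overline P)$. Hence
$$|\mathsf u|\le\int|P|^2\mathsf w\,\frac{1-|\lambda|^2}{|\zeta-\lambda|^2}=\operatorname{Re}\int|P|^2\mathsf w\,\frac{\zeta+\lambda}{\zeta-\lambda}=\sigma+2\operatorname{Re}(\lambda\chi)=\sigma .$$

In all cases $|\mathsf u|+|\mathsf v|\le\sigma$, and (18) follows from (19). ∎
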